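\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Loss of Distributed Coverage by Arcs Under Every Deterministic Lazy Rule, and a Nearly Optimal Degree of Altruism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Robots that guard a circle may arrive one at a time and communicate only in pairs, when their arcs of responsibility touch. A robot that knows of $k$ robots is lazy if it guards exactly a fraction $1/k$ of the circle. Vickery and Paranjape showed that two particular lazy schemes lose coverage, with seven and with five robots. We show that, for worst-case sequences of events, changing the scheme does not help. If a newcomer and the robot that receives it must take non-overlapping arcs, then lazy robots can guarantee coverage if and only if there are at most four of them. We then consider deterministic distributed rules for teams of unbounded size, in which labels do not reveal the order of arrival and each robot guards one arc of length at least $1/k$. If such a rule never loses coverage, then for arbitrarily large $k$ a robot that knows of $k$ robots can be forced to guard a fraction $(\log k)^{-1-o(1)}$ of the circle. The exponent is sharp: we give a rule, using unbounded memory, that never loses coverage and assigns at most $4/(1+\log_2 k)$. Once arrivals stop, this rule reaches an exact equipartition in finite time under any fair schedule of meetings.

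\section{Introduction}
A surveillance team should keep its whole domain under observation while it divides the work among its members. These two aims conflict when robots join during the mission and news travels only through pairwise encounters. A robot that hears of new teammates would like to reduce its share at once, but it cannot be sure that anyone is watching the part it gives up. This leads to the following question: {\it how much of the domain must a robot that knows of $k$ robots be prepared to guard, if coverage is to survive every order of events?} One might expect an answer of order $1/k$. For deterministic distributed rules that assign arcs of a circle, in the model of Sec.~\ref{sec:prelim}, we show that the answer is about $1/\log k$.

\subsection{Overview of the literature}
Gossip-based coverage algorithms were developed in \cite{bullo,durham}. They keep a partition at all times by letting two agents redivide the union of their regions. Coverings with overlap have been used when agents talk asynchronously to a base station \cite{patel}. In decentralized perimeter surveillance \cite{kingston,avigad}, agents estimate the size of the team through pairwise meetings, and the goal is eventual synchronization. Pairwise averaging, the simplest way to equalize shares, can converge in finite time from every initial state only if the number of agents is a power of two \cite{shi}. Randomized hashing schemes \cite{karger,thaler} address the related task of assigning keys to servers under differing views of the membership.

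The closest work is that of Vickery and Paranjape \cite{vp}, who introduced lazy agents, the degree of altruism $\epsilon$, and the setting studied here. Their main theorem concerns one rule and one sequence of events with $N\le7$ agents. The sequence ends in an equipartition for $N\le6$ and loses coverage for $N=7$. Their second theorem gives a variant that fails for $N=5$, and their numerical experiments report failures for $8\le N\le19$. They suggest that some altruism might be necessary, and ask whether a sequence $\epsilon[t]$ can guarantee an equipartition for every sufficiently rich sequence of events. We know of no later work that settles either point.

\subsection{Contribution}
The examples in \cite{vp} leave open the possibility that a better lazy rule, or a slightly altruistic one, always preserves coverage. We prove the following for worst-case sequences of events, with each agent holding a single arc that is no shorter than its lazy share.
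\begin{enumerate}
\item Suppose that, as in \cite{vp}, a newcomer and its host take non-overlapping arcs. Then \emph{every} lazy rule, even a centralized one, can be made to lose coverage with at most five agents. With four agents, one rule withstands all sequences (Theorem~\ref{thm:lazy}).
\item For large enough teams with arbitrary labels, coverage is lost under every deterministic distributed rule whose altruism is $O((\log k)^{-\beta})$ with $\beta>1$, where $k$ is the number of known agents (Theorem~\ref{thm:lower}). In particular, no constant multiple of the lazy share suffices, and neither does a share $k^{-\alpha}$ with $\alpha>0$.
\item Agent-specific altruism $O(1/\log k)$ preserves coverage for any number of agents. It also yields an exact equipartition in finite time along every rich sequence (Theorem~\ref{thm:upper}). A schedule $\epsilon[t]$ fixed in advance cannot give both guarantees (Corollary~\ref{cor}). This answers the question of \cite{vp} for the model defined below.
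\item The sequence in the main theorem of \cite{vp} loses coverage if and only if $7\le N\le19$ (Theorem~\ref{thm:sweep}).
\end{enumerate}
The second result is the main one. Its proof uses the causal ordering of events \cite{lamport} and an averaging step in the style of dependent random choice \cite{fox}.

Sec.~\ref{sec:prelim} fixes the model, and Sec.~\ref{sec:main} proves the first three results. Sec.~\ref{sec:sweep} proves the fourth, and Sec.~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{The circle and its partitions}
The domain is $Q=\mathbb R/\mathbb Z$, and we rescale its circumference when convenient. Arcs are closed unless stated otherwise, and $Q$ itself counts as an arc. We write $|\cdot|$ for the measure of a subset of $Q$ or $\mathbb R$, and for the cardinality of a set of agents. Logarithms are to base $2$. An \emph{equipartition} among $N$ agents is a covering of $Q$ by $N$ arcs of length $1/N$.

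\subsection{Events}
Agents carry distinct positive integer labels. The state of agent $i$ consists of the set $K_i\ni i$ of agents that it knows, an arc $A_i$, and an arbitrary memory. Initially there is one agent, whose arc is $Q$.

\begin{defn}
An \emph{entry} is an event between a newcomer, with any unused label and an empty memory, and any agent already present, called its host. A \emph{meeting} is an event between two agents whose arcs have a common point. In both cases the participants $i,j$ set $K_i,K_j\leftarrow K_i\cup K_j$ and may change their arcs and memories. No other agent changes its state. A \emph{sequence} is a list of events at increasing, not necessarily consecutive, integer times.
\end{defn}

As in \cite{vp}, changes of arc are instantaneous and agents do not control the events. Labels are arbitrary because a newcomer is assumed to know nothing about the agents already present.

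\begin{defn}
An infinite sequence is \emph{rich} if it has finitely many entries, and any two agents whose arcs intersect after infinitely many events meet infinitely often.
\end{defn}

\begin{lemma}\label{lem:conn}
Suppose that the arcs cover $Q$ and the agents are divided into two nonempty groups. Then some agent of one group can meet some agent of the other. Hence, along a rich sequence during which $Q$ stays covered, any item of information that is passed on at every event eventually reaches all agents.
\end{lemma}
\begin{proof}
The connected set $Q$ is not a union of two disjoint nonempty closed sets, which gives the first claim. If an item never reaches everyone, the set of its holders is eventually constant. Some holder and some non-holder then have intersecting arcs infinitely often, so they meet, a contradiction.
\end{proof}

\subsection{Gossip-based coverage rules}
\begin{defn}\label{def:rule}
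A \emph{rule} determines, from the sequence so far, new arcs for the two participants of each event, with
\[
|A_i|=\frac1{|K_i|}+\epsilon_i,\qquad \epsilon_i\ge0 .
\]
The number $\epsilon_i$ is the degree of altruism. The rule is
\begin{itemize}
\item \emph{lazy} if $\epsilon_i=0$ always;
\item \emph{splitting} if the two arcs assigned at each entry have equal lengths and disjoint interiors;
\item \emph{distributed} if the participants' new states are a deterministic function of their labels, their previous states, their roles in the event and its time;
\item \emph{safe} if the arcs cover $Q$ after every event of every sequence.
\end{itemize}
\end{defn}

Splitting is the requirement placed on entries in \cite[Algorithm 1]{vp}. We do not restrict where the new arcs lie.

\begin{lemma}\label{lem:delete}
Fix a distributed rule. Delete events from a sequence in such a way that, whenever an event is kept, all earlier events of its participants are kept. Then the kept events, with their original labels and times, form a sequence, and each has the same outcome as before.
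\end{lemma}
\begin{proof}
By induction, the participants of a kept event arrive at it in the same states as before. The event is therefore still allowed and has the same outcome.
\end{proof}

\section{Main Results}\label{sec:main}
We first find the exact number of agents at which lazy splitting rules fail. We then bound from below the altruism of a safe distributed rule, and construct a rule that nearly attains the bound.

\subsection{Lazy agents under an arbitrary rule}
The positive part of the next theorem uses the entry rule of \cite[Algorithm 2]{vp}, which we call \emph{midpoint entry}. The host takes the lazy arc that ends at the midpoint of its old arc, and the newcomer takes the lazy arc that begins there.

\begin{theorem}\label{thm:lazy}
\begin{enumerate}
\item[(a)] There is a lazy, splitting, distributed rule that keeps $Q$ covered along every sequence with at most four agents. If the sequence is rich, the rule reaches an equipartition.
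\item[(b)] Let $N\ge5$ and fix any lazy splitting rule, distributed or not. Suppose that $N-1$ agents are present, cover $Q$ and all know one another. Then one entry and at most $N-3$ meetings suffice to cause a loss of coverage.
\end{enumerate}
Consequently, every lazy splitting rule loses coverage along some sequence with at most five agents, and five cannot be replaced by four.
\end{theorem}

\begin{proof}
(a) Take the circumference to be $12$. The first two agents $a,b$ take $[0,6]$ and $[6,12]$, and later entries are midpoint entries. Agents pass on the records of all entries that they know of. In a meeting, an agent moves only if its knowledge grows.

By symmetry, suppose that the third agent $c$ enters at $a$. Assign to $a,c,b$ the thirds $[-1,3]$, $[3,7]$, $[7,11]$. Agents $a$ and $c$ now hold their thirds. The arc of $b$ contains its third, and $b$ shrinks to that third if a meeting makes $K_b=\{a,b,c\}$. Thus $Q$ stays covered. When a fourth agent $d$ enters, we assign quarters as follows.

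If its host knows three agents, the host holds a third, with midpoint $\mu$ say. The entry produces the quarters $[\mu-3,\mu]$ and $[\mu,\mu+3]$. The other two thirds are $[\mu+2,\mu+6]$ and $[\mu+6,\mu+10]$, and their owners are assigned the quarters $[\mu+3,\mu+6]$ and $[\mu+6,\mu+9]$.

Otherwise the host is $b$, and it knows only $a$ and itself. After the entry, $a,c,b,d$ hold $[-1,3]$, $[3,7]$, $[5,9]$, $[9,13]$. They are assigned $[0,3]$, $[3,6]$, $[6,9]$, $[9,12]$.

An agent that learns of all four agents can compute its quarter from the records, and takes it. In both cases every arc contains its owner's quarter from the entry of $d$ onwards, so $Q$ stays covered. Along a rich sequence all agents eventually know one another by Lemma~\ref{lem:conn}, and their lazy arcs then form an equipartition.

(b) Put $n=N-1\ge4$ and take the circumference to be $n(n+1)$. The arcs form an equipartition, so we may write them as $B_k=[k(n+1),(k+1)(n+1)]$ for $0\le k<n$. An agent that knows all $N$ agents has an arc of length $n$. Assume that coverage survives all the events below.

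Let the newcomer enter at the owner of $B_0$. The two new arcs cover the interior of $B_0$, and neither does so alone, so they share a point $z\in(0,n+1)$. As their interiors are disjoint, they are $[z-n,z]$ and $[z,z+n]$. After a reflection we may assume that $z\le(n+1)/2$. The owner of $[z-n,z]$ and the owner of $B_{n-1}$ will take no further part. Both of their arcs miss the open arc
\[
Y=\bigl(z,\ (n-1)(n+1)\bigr).
\]

Call the owner of $[z,z+n]$ active. For $k=1,\dots,n-2$ in turn, we make the owner of $B_k$ active as follows. The points of $Y$ below $k(n+1)$ lie outside $B_k,\dots,B_{n-1}$, so active agents cover them. Since arcs are closed, the arc of some active agent contains the endpoint $k(n+1)$ of $B_k$. Let that agent meet the owner of $B_k$.

At the end, $Y$ is covered by $n-1$ active agents, each with an arc of length $n$. However,
\[
|Y|\ge n^2-1-\frac{n+1}{2}=n(n-1)+\frac{n-3}{2}>n(n-1),
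\]
a contradiction.

For the last assertion, introduce four agents. While $Q$ is covered and some agent does not know all four, Lemma~\ref{lem:conn} provides a meeting that increases some agent's knowledge. Either coverage is lost during these meetings, or (b) applies with $N=5$.
\end{proof}

\subsection{Loss of coverage with altruistic agents}
The gap in the preceding proof is short, and one could hope to close it by taking twice the lazy share. We now show that a distributed rule needs far more. The idea is to produce an agent with very large knowledge, while the arcs of all the agents used to produce it avoid a set $X$. This set is then guarded only by a fixed group of early agents. When they hear the news they must give up almost all of $X$, and too few agents are in a position to take it over.

For integers $r\ge9$, put
\[
k_r=2^{2^{r^2}},\qquad m_r=2^{r^2+11r},
\]
and consider the following condition on a rule:
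\begin{equation}
\text{in every sequence, } |K_i|\ge k_r \text{ implies } |A_i|\le 1/m_r. \tag{$C_r$}
\end{equation}

\subsubsection{Addition of agents that avoid a given set}
\begin{lemma}\label{lem:stage}
Let $r\ge9$ and let a distributed rule satisfy $(C_r)$. Suppose that after some sequence an agent $a$ has $k_r\le|K_a|\le k_{r+1}$. Let $X\subseteq Q$ be measurable with $|X|\ge2^{-7r}$. Then the sequence can be continued, by events involving only $a$ and new agents, so that at the end
\begin{enumerate}
\item[(i)] one of these agents, $b$, has $k_{r+1}\le|K_b|\le k_{r+2}$;
\item[(ii)] the arcs of $a$ and of all the new agents miss a measurable set $X'\subseteq X$ with $|X'|\ge|X|/128$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m=m_r$, $J=2^{(r+1)^2}$, $D=2^rJ$ and $\kappa=(D+1)2^J$, so that $k_{r+1}=2^J$. We have
\begin{equation}\label{eq:param}
256D\le m|X|,\qquad \kappa\le k_{r+2},\qquad 128\,\kappa\,(4m)^J\le(3/2)^D .
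\end{equation}
The first inequality holds because $256D=2^{r^2+3r+9}\le2^{r^2+4r}$. For the others, note that $7+\log(D+1)\le J$. Hence $\kappa\le2^{2J}\le k_{r+2}$, and
\[
\log\bigl(128\,\kappa\,(4m)^J\bigr)\le J(r^2+11r+4)\le2^{r-1}J=D/2\le D\log(3/2).
\]

Divide $Q$ into $m$ equal closed cells. Every participant in the events below knows all of the initial set $K_a$. By $(C_r)$, its arc lies in the union of two adjacent cells.

\emph{Step 1: entries.} Start with the family $\{a\}$ and run $D$ rounds. In each round, every member hosts one newcomer, which joins the family. This gives $2^D$ members. The final state of a member $v$ depends on a chain of $D$ entries: its own entry event in round $D$, the event of round $D-1$ in which the host of that entry took part, and so on. The $2D$ arcs assigned along this chain are covered by a set $\Gamma_v$ of at most $4D$ cells.

Mark each cell independently with probability $1/16$, and let $Z$ be the union of the marked cells. Call $v$ good if no cell of $\Gamma_v$ is marked, and let $G$ be the number of good members. Each $v$ is good with probability at least $(15/16)^{4D}\ge(3/4)^D$. Conditioning on this event does not affect the cells outside $\Gamma_v$, so by \eqref{eq:param},
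\[
\mathbb E\bigl[\,|X\cap Z|\ \big|\ v\text{ good}\,\bigr]\ge\frac{|X|-4D/m}{16}\ge\frac{|X|}{32}.
\]
Summing over $v$ gives
\[
\mathbb E\Bigl[G\Bigl(|X\cap Z|-\frac{|X|}{64}\Bigr)\Bigr]\ge\Bigl(\frac32\Bigr)^D\frac{|X|}{64}.
\]
Fix a marking for which the quantity in brackets is at least the right side. Since $|X\cap Z|\le|X|$, this marking satisfies
\begin{equation}\label{eq:good}
|X\cap Z|>\frac{|X|}{64},\qquad G\ge\frac{(3/2)^D}{64}\ge2\kappa(4m)^J .
\end{equation}

Of the entries just made, keep only those on the chains of good members. By Lemma~\ref{lem:delete}, the good members end in the same states as before. The last event of every remaining member lies on a good chain, so its arc is covered by unmarked cells.

\emph{Step 2: meetings.} Let $V_0$ be the set of good members. We run a knockout tournament of $J$ rounds and construct sets $V_0\supseteq V_1\supseteq\dots\supseteq V_J$ with $|V_j|\ge2\kappa(4m)^{J-j}$. Each member of $V_j$ will have pooled the knowledge of $2^j$ distinct good members. Each good member knows the initial set $K_a$ and $D$ further agents. A member of $V_j$ therefore knows at least $2^j$ agents and at most $2^J+2^jD\le\kappa$ agents. In particular, its arc has length at least $1/\kappa$.

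Given $V_{j-1}$, choose a maximal collection of disjoint pairs of its members such that the two arcs in each pair intersect. The unpaired members have pairwise disjoint arcs, so there are at most $\kappa$ of them. Hence there are at least $(|V_{j-1}|-\kappa)/2\ge|V_{j-1}|/4$ pairs. Let every pair meet, and name one of its members the winner and the other the loser. For at least a fraction $1/m$ of the pairs, the new arcs of the losers lie in the same two adjacent cells. Let $V_j$ consist of the winners of these pairs. Then $|V_j|\ge|V_{j-1}|/(4m)$, as required.

Choose $b\in V_J$. Keep its last meeting and, recursively, the earlier meetings of the participants of each kept meeting. Delete the rest of the tournament, using Lemma~\ref{lem:delete}. Then $2^J\le|K_b|\le\kappa$, which gives (i).

Members that take part in no kept meeting have their arcs from Step 1. The winner of each kept meeting of round $j$ belongs to $V_j$, so the losers of those meetings end inside two cells. The arc of $b$ lies in two more cells. Obtain $X'$ from $X\cap Z$ by removing these at most $2J+2$ cells and the endpoints of all cells. All the arcs in (ii) miss $X'$. Finally, $(2J+2)/m\le2D/m\le|X|/128$, so \eqref{eq:good} gives $|X'|\ge|X|/128$.
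\end{proof}

\subsubsection{Interaction with the early agents}
\begin{theorem}\label{thm:lower}
Fix a safe distributed rule, splitting or not. For every $k^*\ge2$ there is a sequence after which some agent $i$ has $k=|K_i|\ge k^*$ and
\[
|A_i|>\varphi(k):=\frac{2^{-11\sqrt{\log\log k}}}{\log k}.
\]
\end{theorem}

\begin{proof}
Suppose not, and choose $r_0\ge9$ with $k_{r_0}\ge k^*$. The function $\varphi$ is decreasing and $\varphi(k_r)=1/m_r$, so $(C_r)$ holds for all $r\ge r_0$. Put $n=k_{r_0}$ and choose $R>r_0$ with
\begin{equation}\label{eq:R}
2^{R^2+4R}>2n^2 .
\end{equation}

Let agents enter, each at the previous one, until there are $n$. The last of them knows $n$ agents. Call the other $n-1$ agents \emph{early}. Apply Lemma~\ref{lem:stage} for $r=r_0,\dots,R-1$, starting from the last agent and the set $Q$, and using each output $(b,X')$ as the next input. We obtain an agent that knows at least $k_R$ agents, and a set $X$ with $|X|\ge2^{-7R}$ that meets only the arcs of early agents.

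Call an agent \emph{informed} if it knows at least $k_R$ agents. Informed agents have arcs of length at most $1/m_R$, and no early agent is informed yet. As long as an uninformed early agent remains, perform one of the following steps.
\begin{itemize}
\item \emph{Type I.} If some informed agent can meet an uninformed early agent, let such a pair meet.
\item \emph{Type II.} Otherwise, let any informed agent meet an uninformed one. Such a meeting exists by safety and Lemma~\ref{lem:conn}.
\end{itemize}
Each step informs one more agent, so the process ends. Exactly $n-1$ steps are of type I. An agent does not move in this process until the step that informs it.

Let $U$ be the set of points of $X$ covered by uninformed early agents. By safety $U=X$ at the start, and $U$ is empty at the end. It changes only at steps of type I. Consider such a step, in which the early agent $j$ is informed, and a point $x$ that leaves $U$. Then $x$ belongs to the old arc of $j$. After the step no uninformed agent covers $x$, so $x\in A_i$ for some informed agent $i$.

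We claim that $i$ took part in the most recent step of type II or in a later step. If not, then just before that step $i$ was already informed and had its present arc, while $j$ was uninformed and had its old arc. Both arcs contain $x$, so a step of type I was available, a contradiction. If there has been no step of type II, we claim instead that $i$ took part in some step. If not, $i$ was informed from the start, so it is not early and its arc misses $X$, again a contradiction.

In either case, all points that leave $U$ at this step are covered by the participants of at most $n$ specified steps. These are at most $2n$ informed agents, so $|U|$ falls by at most $2n/m_R$. Summing over the steps of type I gives $2^{-7R}\le|X|\le2n^2/m_R$, which contradicts \eqref{eq:R}.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $\beta>1$ and $C>0$, no distributed rule with $\epsilon_i\le C(\log|K_i|)^{-\beta}$ for all large $|K_i|$ is safe.
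\item[(b)] Let $\epsilon[t]\ge0$ be fixed in advance, and let a distributed rule give altruism $\epsilon[t]$ to the participants of an event at time $t$. Then the rule is not safe, or it fails to equipartition $Q$ among the agents of some rich sequence.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), note that $1/k+C(\log k)^{-\beta}\le\varphi(k)$ for all large $k$.

For (b), suppose first that $\liminf\epsilon[t]>0$. Take a rich sequence with two agents that starts late enough; if the rule is safe, the two can always meet. Both arcs are then always longer than $1/2$.

Now suppose that $\liminf\epsilon[t]=0$. Take $r_0=9$ and $R$ as in \eqref{eq:R}. The proof of Theorem~\ref{thm:lower} uses $(C_r)$ only for $r_0\le r\le R$, and its event times may be drawn from any infinite set. Use only times with $\epsilon[t]\le1/(2m_R)$. Since $1/k_r\le1/(2m_r)$, these conditions hold for all such sequences, so the rule is not safe.
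\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} needs the order of arrival to be hidden. If the $j^{\rm th}$ arrival knew $j$, it could center an arc of length $\min\{1,2/|K_j|\}$ at the $j^{\rm th}$ term of the van der Corput sequence $0,\frac12,\frac14,\frac34,\dots$. This is safe, because the first $N$ terms leave gaps shorter than $2/N$. The theorem also needs a restriction on the shape of the regions. Let $u_1,u_2,\dots$ be independent uniform random variables on the probability space $Q$. As in rendezvous hashing \cite{thaler}, the measurable sets $\{x:u_i(x)=\max_{j\in K_i}u_j(x)\}$ have measure $1/|K_i|$ and always cover $Q$.
\end{remark}

\subsection{A safe rule that reaches an equipartition}
Our rule gives newcomers temporary posts of harmonically decreasing length that wind around the circle, much like the arcs in \cite[Lemma 3]{vp}. An agent gives up a point once it knows that a later post has passed over it. The posts are eventually exchanged for equal slots. The levels used below resemble logical clocks \cite{lamport}, and the exchange resembles a two-phase commit \cite{gray}.

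\subsubsection{Levels, posts and slots}
The first agent has level $0$. Let $c(K)$ be the largest level in a set $K$ of agents. A newcomer whose host knew the set $K$ receives level $c(K)+1$. Levels are passed on together with labels.

\begin{lemma}\label{lem:level}
Every knowledge set $K$ contains agents of all levels $0,\dots,c(K)$, and $c(K)+1\le|K|\le2^{c(K)}$.
\end{lemma}
\begin{proof}
The first property is preserved by entries and unions, and gives the lower bound. The successive newcomers of one host have strictly increasing levels, all above the host's own. Thus the agents of level $d\ge1$ have distinct hosts, of levels below $d$. By induction, at most $2^c$ agents have level at most $c$.
\end{proof}

Put $\ell_d=\min\{1/2,\,2/(d+1)\}$, $s_{-1}=0$ and $s_d=s_{d-1}+\ell_d$. On the real line, define the \emph{posts} and \emph{windows}
\[
P_d=[s_{d-1},s_d]\quad(d\ge0),\qquad I_c=[s_c-1,s_c]\quad(c\ge1).
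\]
Each window projects onto $Q$. Since $s_1=1$, the window $I_c$ is covered by the posts $P_d$ with $d\le c$ and $s_d>s_c-1$.

\begin{defn}
An agent $i\in K$ of level $d$ is a \emph{guard} of $K$ if $s_d>s_{c(K)}-1$ and $i$ has the smallest label among the members of $K$ of level $d$.
\end{defn}

If $i\in L\subseteq K$ and $i$ is a guard of $K$, then $i$ is also a guard of $L$. For a knowledge set $K$ with $|K|\ge2$, divide $I_{c(K)}$ into $|K|$ equal closed intervals, called \emph{slots}.

\begin{lemma}\label{lem:slots}
There is a bijection $i\mapsto W_i(K)$ from $K$ to its slots such that, for each guard $i$ of level $d$, one of the intervals $W_i(K)$ and $P_d\cap I_{c(K)}$ contains the other.
\end{lemma}
\begin{proof}
Give the first slot to the guard of lowest level. Both of its intervals begin at the left end of the window, so they are nested. The post of any other guard lies in the window and omits its left end. If $|K|\ge4$, such a post has length at least $2/|K|$ by Lemma~\ref{lem:level}, so it contains a slot, which is not the first. If $|K|\in\{2,3\}$, there is one such post. It is the right half of the window and contains the last slot. Give each of these guards a slot inside its post; different posts contain different slots. Assign the remaining slots arbitrarily.
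\end{proof}

We fix one such bijection as a function of the labels and levels in $K$, so that all agents compute the same slots.

\subsubsection{Repartitioning}
Each agent stores a set of records and at most one \emph{plan}, which is a knowledge set. The update is given in Algorithm~\ref{alg}.

\begin{algorithm}[htb]
\caption{Update at an event between agents $i$ and $j$}
\label{alg}
\begin{algorithmic}
\STATE Pool knowledge and records; let $K$ be the common knowledge set and $c=c(K)$
\STATE Add the records ${\rm seen}(i,K)$ and ${\rm seen}(j,K)$
\IF{${\rm seen}(v,K)$ is present for every $v\in K$}
\STATE Both agents make $K$ their plan; add the records ${\rm ready}(i,K)$ and ${\rm ready}(j,K)$
\ENDIF
\FOR{each participant $p$, of level $d$}
\STATE $F_p\leftarrow W_p(L)\cap I_c$ if $p$ has a plan $L$, and $F_p\leftarrow\emptyset$ otherwise
\IF{$p$ is a guard of $K$ and ${\rm ready}(v,K)$ is missing for some $v\in K$}
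\STATE $F_p\leftarrow F_p\cup(P_d\cap I_c)$
\ENDIF
\STATE $\lambda_p\leftarrow\max\{|F_p|,\,1/|K|\}$
\ENDFOR
\STATE At an entry, replace both $\lambda_i$ and $\lambda_j$ by $\max\{\lambda_i,\lambda_j\}$
\STATE Each participant $p$ takes an arc of length $\lambda_p$ containing the projection of $F_p$, chosen by a fixed convention; at an entry, the two arcs are chosen with disjoint interiors
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} defines a safe, splitting, distributed rule. After every event of every sequence, each agent satisfies
\[
\frac1{|K_i|}\le|A_i|\le\frac4{1+\log|K_i|}.
\]
Along every rich sequence, the arcs form a fixed equipartition after finitely many events, and from then on all $\epsilon_i$ are zero.
\end{theorem}

\begin{proof}
\emph{The arcs exist.} Suppose that $F_p$ is formed from both a slot and a post. Then $p$ is a guard of $K$, and hence of its plan $L\subseteq K$. Since $d\le c(L)\le c$, we have $P_d\cap I_c=(P_d\cap I_{c(L)})\cap I_c$. By Lemma~\ref{lem:slots} the two parts are nested. Thus $F_p$ is always empty or an interval inside a single post or slot, and $\lambda_p\le1/2$.

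At the first entry the two sets are $P_0$ and $P_1$. At a later entry no plan is adopted, because some third member of $K$ has not seen $K$. The newcomer's set is then $P_c$, and the host's set lies in $[s_c-1,s_{c-1}]$. The projection of $P_c$ can be extended to a half circle that does not overlap the host's set, since the length left free by the two sets is at least $1/2-\ell_c$. The two projections thus lie in complementary closed half circles, inside which they can be extended to the common length. The rule is therefore well defined and splitting. It is distributed by construction.

\emph{Lengths.} We first show that
\begin{equation}\label{eq:len}
d\le c\ \text{ and }\ s_d\ge s_c-1\quad\Longrightarrow\quad \ell_d\le\frac4{c+1}.
\end{equation}
This is clear for $c\le7$. For $c>7$ we have $1\ge s_c-s_d\ge2(c-d)/(c+1)$, so $d+1\ge(c+1)/2$, and \eqref{eq:len} follows.

This bounds the post of a guard. If $W_p(L)$ meets $I_c$, then $s_{c(L)}\ge s_c-1$, so
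\[
|W_p(L)|=\frac1{|L|}\le\frac1{c(L)+1}\le\ell_{c(L)}\le\frac4{c+1}.
\]
Also $1/|K|\le1/(c+1)$. Hence $\lambda_p\le4/(c+1)$, and $c\ge\log|K|$ by Lemma~\ref{lem:level}.

\emph{Safety.} Consider any instant with at least two agents. Let $c^*$ be the largest level present, and let $x\in I_{c^*}$. We show that $x$ belongs to the current set $F_p$ of some agent $p$. Choose $d\le c^*$ with $x\in P_d$ and $s_d>s_{c^*}-1$. Then
\begin{equation}\label{eq:win}
x\in I_c\qquad\text{whenever } \max\{d,1\}\le c\le c^* .
\end{equation}
Let $g$ have the smallest label among all agents of level $d$, and put $K=K_g$. Then $g$ is a guard of $K$. By \eqref{eq:win}, $x\in F_g$ unless $g$ holds ${\rm ready}(v,K)$ for every $v\in K$.

In the latter case, every member of $K$ has at some time made $K$ its plan. None has since moved to a plan $K'\supsetneq K$, because this requires the record ${\rm seen}(g,K')$, and $g$ still knows only $K$. By \eqref{eq:win}, $x$ lies in $W_v(K)$ for some $v\in K$. As $K_v\supseteq K$, we also have $x\in I_{c(K_v)}$. Hence $x\in F_v$.

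\emph{Convergence.} Take a rich sequence, and let $M$ be the set of agents after the last entry. We apply Lemma~\ref{lem:conn} three times. First, every agent $v$ comes to know $M$ and creates ${\rm seen}(v,M)$. Next, these records reach everyone, so every $v$ makes $M$ its plan and creates ${\rm ready}(v,M)$. Finally, the latter records reach everyone. From then on $F_v=W_v(M)$, and the arcs are the projections of the slots of $M$.
\end{proof}

By Theorem~\ref{thm:upper} and Corollary~\ref{cor}(a), a safe distributed rule with altruism $O((\log|K_i|)^{-\beta})$ exists if and only if $\beta\le1$.

\section{Generalization of the Sequential Example}\label{sec:sweep}
We return to the sequence in the main theorem of \cite{vp} and determine its outcome for every $N$. Take the circumference to be $2$. Agents $1$ and $2$ hold $[-\frac12,\frac12]$ and $[\frac12,\frac32]$. Each agent $p=3,\dots,N$ then makes a midpoint entry at agent $p-1$. A \emph{sweep} follows, in which $p=N-2,\dots,1$ take turns. If the arcs of $p$ and $p+1$ are disjoint, the sweep stops. Otherwise they meet, and $p$ takes the arc of length $2/N$ that ends where the arc of $p+1$ begins.

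The cases $N\le7$ below are \cite[Theorem 1]{vp}. The change of behavior after $N=19$ was observed numerically in \cite[Sec.~4]{vp}.

\begin{theorem}\label{thm:sweep}
Let $N\ge3$. The sweep loses coverage if and only if $7\le N\le19$. It ends in an equipartition if and only if $N\le6$.
\end{theorem}

\begin{proof}
Put $H_p=\sum_{m=1}^p1/m$, $\theta_p=H_p-\frac12$ and $u_p=\theta_{N-1}-2(N-1-p)/N$. By induction, after the entries each agent $p<N$ holds $[\theta_p-\frac2{p+1},\theta_p]$, and agent $N$ holds $[u_{N-1},u_N]$. When the turn of $p$ comes, the arcs of $1,\dots,p$ have union $[-\frac12,\theta_p]$, and those of $p+1,\dots,N$ tile $[u_p,u_N]$. Define
\[
g_N(p)=\theta_p-u_p=\sum_{m=p+1}^{N-1}\Bigl(\frac2N-\frac1m\Bigr),\qquad e_N(p)=g_N(p)-\frac2N-\frac2{p+1}.
\]
If $g_N(p)\ge0$, the arcs at this turn cover $[-\frac12,u_N]$. This interval has length $H_{N-1}+2/N\ge2$, so $Q$ is covered.

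The intervals of $p$ and $p+1$ intersect in $\mathbb R$ exactly when $e_N(p)\le0\le g_N(p)$. Otherwise they are disjoint on the circle too, because their convex hull is shorter than $2$. Indeed, if $e_N(p)>0$ the hull has length $g_N(p)<2$. If $g_N(p)<0$ it has length at most $3/(p+1)$, since $u_{p+1}\le\theta_{p+1}$ once the sweep has reached $p$.

It remains to find the signs. We have
\[
e_N(p)-e_N(p-1)=\frac{p+3}{p(p+1)}-\frac2N,\qquad e_{N+1}(p)-e_N(p)=\frac{2p+3-N}{N(N+1)}.
\]
The first difference decreases with $p$ and is positive for $p\le N/2$. So $e_N$ attains its maximum over $1\le p\le N-2$ at some $p\ge\lfloor N/2\rfloor$. By the second formula, this maximum increases with $N$. For $N=19$ and $N=20$ it is attained at $p=11$, and
\[
e_{19}(11)=\frac{53}{114}-\sum_{m=12}^{18}\frac1m\in(-0.011,-0.010),\qquad e_{20}(11)=e_{19}(11)+\frac3{190}>0 .
\]
Thus $e_N$ takes a positive value if and only if $N\ge20$.

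The function $g_N$ is concave and $g_N(N-1)=0$. Hence $g_N(p)\ge0$ implies $g_N(q)\ge0$ for $p\le q\le N-1$. Moreover,
\[
g_{N+1}(p)-g_N(p)=\frac{2p+1-N}{N(N+1)},\qquad g_6(1)=\frac1{20},\qquad g_7(1)=-\frac3{140},\qquad g_{19}(4)>0.06 .
\]
It follows that $g_N(1)\ge0$ exactly when $N\le6$, and that $g_N(4)\ge0$ for $9\le N\le19$. The latter inequality also holds for $N=7,8$, where all its summands are positive.

If $N\le6$, the sweep therefore keeps $Q$ covered and runs to the end, where $N$ equal arcs tile the circle.

If $N\ge20$, let $p$ be the largest index with $e_N(p)>0$. Then $g_N(q)\ge0$ for all $q\ge p$, so the sweep stops at $p$ without losing coverage. Agent $1$ still holds a half circle, so there is no equipartition.

If $7\le N\le19$, the sweep stops at the largest $p$ with $g_N(p)<0$, and $p\le3$. Since $u_N=u_0+2$, no agent covers the open interval
\[
\bigl(\max\{\theta_p,u_0\},\ \min\{u_p,\tfrac32\}\bigr).
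\]
It is nonempty: we have $\theta_p<u_p$, $u_0<u_p$, $\theta_p\le\frac43$, and $u_0=H_{N-1}+\frac2N-\frac52<\frac32$ because $H_{18}<\frac72$.
\end{proof}

\section{Concluding Discussion}\label{sec:conc}
The sequence in the main theorem of \cite{vp} causes a loss of coverage for only thirteen values of $N$, but the phenomenon it exposes is general. Every lazy splitting rule can be defeated with five agents. For deterministic distributed rules with arbitrary labels and single arcs, the worst-case altruism can decay like $1/\log k$ but not like any higher power of it. This altruism is needed only temporarily, since Algorithm~\ref{alg} ends with all agents lazy along every rich sequence.

These results have limits. The bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $2^{O(\sqrt{\log\log k})}$, and the lower bound is proved for infinitely many $k$, not for all $k$. Its proof uses astronomically large teams and a sequence tailored to the rule, so it says nothing about random schedules. Algorithm~\ref{alg} uses unbounded memory and may place a newcomer far from its host. It would be useful to close the gap between the bounds, and to find the altruism required when memory or travel distance is limited.

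\begin{thebibliography}{99}
\bibitem{avigad} J.~Avigad and F.~van Doorn. Progress on a perimeter surveillance problem. arXiv:2008.04262, 2020.

\bibitem{bullo} F.~Bullo, R.~Carli and P.~Frasca. Gossip coverage control for robotic networks: dynamical systems on the space of partitions. \emph{SIAM Journal on Control and Optimization}, 50, 2012. arXiv:0903.3642.

\bibitem{durham} J.~W. Durham, R.~Carli, P.~Frasca and F.~Bullo. Discrete partitioning and coverage control for gossiping robots. \emph{IEEE Transactions on Robotics}, 28, 2012. arXiv:1011.1939.

\bibitem{fox} J.~Fox and B.~Sudakov. Dependent random choice. \emph{Random Structures \& Algorithms}, 38, 2011.

\bibitem{gray} J.~Gray. Notes on data base operating systems. In \emph{Operating Systems: An Advanced Course}, Lecture Notes in Computer Science 60. Springer, 1978.

\bibitem{karger} D.~Karger, E.~Lehman, T.~Leighton, R.~Panigrahy, M.~Levine and D.~Lewin. Consistent hashing and random trees. In \emph{Proc. ACM Symposium on Theory of Computing}, 1997.

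\bibitem{kingston} D.~Kingston, R.~W. Beard and R.~S. Holt. Decentralized perimeter surveillance using a team of UAVs. \emph{IEEE Transactions on Robotics}, 24, 2008.

\bibitem{lamport} L.~Lamport. Time, clocks, and the ordering of events in a distributed system. \emph{Communications of the ACM}, 21, 1978.

\bibitem{patel} R.~Patel, P.~Frasca, J.~W. Durham, R.~Carli and F.~Bullo. Dynamic partitioning and coverage control with asynchronous one-to-base-station communication. \emph{IEEE Transactions on Control of Network Systems}, 3, 2016.

\bibitem{shi} G.~Shi, B.~Li, M.~Johansson and K.~H. Johansson. Finite-time convergent gossiping. arXiv:1206.0992.

\bibitem{thaler} D.~G. Thaler and C.~V. Ravishankar. Using name-based mappings to increase hit rates. \emph{IEEE/ACM Transactions on Networking}, 6, 1998.

\bibitem{vp} E.~Vickery and A.~A. Paranjape. Loss of distributed coverage using lazy agents operating under discrete, local, event-triggered communication. arXiv:2302.08729, 2023. Extended abstract in \emph{Proc. AAMAS}, 2023.
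\end{thebibliography}

\end{document}
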